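# What a Sketch Can Buy: Lower Bounds for Multiplication-Only Computation of Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network optimizers compute polar factors and inverse roots by iterations that only multiply matrices, and recent methods steer these iterations with a sketch of the input. We bound what any such steering can achieve. In our model the sketch is an arbitrary $s$-bit function of the $n\times n$ input, computed for free. The output is any polynomial map of degree $D$ in the entries of the input, with coefficients chosen by the sketch; $m$ rounds of exact matrix products give $D\le 2^m$.

Let $f$ be continuous on a compact set, and consider symmetric inputs with spectrum in that set. For fixed $D$ and $s=o(n^2)$, we prove that the optimal worst-case error converges to that of the best scalar polynomial of degree $D$. For growing $D$, a sketch of up to $cn^2/D^4$ bits saves at most half of the rounds, up to an additive constant and a factor two in the error. For square Gaussian matrices we determine the trade-off up to constant factors: the polar factor, to spectral error $1/2$, takes $\Theta(\log(n^2/s))$ rounds for all $1\le s\le cn^2$. Here $c>0$ is an absolute constant.

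## 1 Introduction

Optimizers such as Muon and Shampoo repeatedly evaluate a polar factor or an inverse root. On accelerators this is often done with Newton–Schulz-like iterations, whose cost is a sequence of general matrix multiplications (GEMMs). After $m$ sequential products, such an iteration has applied a scalar polynomial of degree $D\le2^m$. If the spectrum may lie anywhere in a set $\Sigma$ and the coefficients are fixed in advance, the worst-case error is therefore at least

$$E_D=E_D(f;\Sigma):=\min_{\deg p\le D}\ \max_{x\in\Sigma}|f(x)-p(x)|.$$

This is why orthogonalizing a matrix of condition number $\kappa$ takes on the order of $\log\kappa$ products.

PRISM (Yang et al., 2026) lets the coefficients depend on the input by fitting them to a small random sketch. Other methods estimate the spectrum (Topollai and Choromanska, 2026) or deflate a low-rank part (Sun et al., 2026). The classical bound does not apply to them as it stands. Moreover, nothing forces a sketch to select only scalars. It could select a preconditioner, a diagonal scaling, or matrix coefficients that do not commute with the input. The output is then no longer a function of the spectrum, and scalar approximation theory appears to say nothing about it.

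Can some cleverer use of a sketch beat polynomial fitting, or remove the logarithmic number of sequential products? We give negative answers, in a model that charges nothing for computing the sketch or the coefficients.

**Contributions.**

- **An exact limit for every continuous matrix function.** At any fixed degree, sketches of $o(n^2)$ bits do not asymptotically improve the worst-case error $E_D$ (Theorem 2). Order $n^2$ bits suffice to store the answer to fixed accuracy, so this threshold is sharp.
- **Bounds at every degree.** Up to a factor two in the error, sketches of $cn/D^2$ bits save no rounds in the worst case. Sketches of $cn^2/D^4$ bits save at most half of them, plus a constant (Theorem 2 and Corollary 3).
- **A tight trade-off on Gaussian inputs.** Orthogonalizing a square Gaussian matrix to error $1/2$ takes $\Theta(\log(n^2/s))$ rounds for $1\le s\le cn^2$ (Theorem 1). Even $n^{1.99}$ bits leave $\Omega(\log n)$ rounds.
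- **Optimality of deflation with polynomial fitting.** At fixed degree, in the worst case over spectra with a given compactly supported limiting law, these two techniques are optimal among all uses of $o(n^2)$ bits (Corollary 4).

## 2 Related Work

**Optimal polynomial iterations.** Amsel et al. (2025) and Grishina et al. (2025) optimize compositions of low-degree polynomials on a prescribed interval. Du and Su (2026) use more general polynomial circuits, and Amsel et al. (2026, Section 6.3) pose the problem of the best polynomial for a given number of products. In this line of work the method applies a scalar polynomial to the spectrum. We make no such restriction.

**Lower bounds from approximate degree.** Polynomial inapproximability implies lower bounds on matrix–vector queries (Dereziński et al., 2026; see also Chen et al., 2026) and on entry queries (Montanaro and Shao, 2024). Those bounds limit access to the input, whereas a GEMM reads all of it. Our reduction in Lemma 3 is a version of the construction of Montanaro and Shao, who combine a tridiagonal matrix built from a dual polynomial with a chain of unitaries.

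**Computation with help.** Side information has been studied in multiparty communication (Babai et al., 2001) and for bounded-coefficient circuits (Bürgisser and Lotz, 2004). Garg et al. (2026) prove trade-offs between sketch size and entry probes for approximate matrix powering. We know of no earlier bound on the degree or rounds needed for matrix functions under arbitrary sketches of nearly quadratic size.

**Techniques.** We use dimension counting in the spirit of Smolensky (1987), the trace–rank inequality as in Alon (2009), and a box argument in the spirit of Babai et al. (1992). The truncated product in Claim 2 resembles devices in direct product theorems (Sherstov, 2012). Lemma 1 can be viewed as an analogue, for many outputs and exponentially small sets, of the noise sensitivity bound of Kane (2011).

## 3 The Sketch-and-Multiply Model

> **An $(s,D)$-method on input $A\in\mathbb R^{n\times n}$**
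>
> 1. Draw a random seed, independently of $A$.
> 2. **Sketch.** Compute $z\in\{0,1\}^s$, any measurable function of $A$ and the seed.
> 3. **Fit.** From $z$ and the seed, choose a map $P:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ whose entries are polynomials of total degree at most $D$, with arbitrary real coefficients.
> 4. **Multiply.** Output $P(A)$.

A *round* multiplies any number of pairs of affine functions of the values computed so far. Thus $m$ rounds give degree at most $2^m$, and a lower bound on rounds also bounds the number of GEMMs. Entrywise products fit in a round. Transposes, masks, random rotations and products with matrices chosen in Step 3 are free. Conversely, a scalar polynomial of degree $D$ can be applied in $\lceil\log_2D\rceil$ rounds.

Sketches taken adaptively from the iterates are covered, since their concatenation is a function of $A$ and the seed. PRISM's Newton–Schulz variants need $O(1)$ stored words per iteration. A diagonal scaling needs $O(n)$ words, and a rank-$r$ deflation needs $O(nr)$.

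The model treats products as exact. It excludes inverses and nonpolynomial entrywise operations, unless their results are counted in $s$.

All our lower bounds use one observation. If each fixed $P$ succeeds with probability at most $\alpha$ on a random input, then an $(s,D)$-method succeeds with probability at most $2^s\alpha$. The difficulty is to make $\alpha$ exponentially small in $n^2$, with no control on the size of $P$ where it fails.

Throughout, $s,D\ge1$ are integers, and $c,C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

## 4 Orthogonalization: a Case Study on Gaussian Matrices

Gaussian matrices are a standard benchmark for orthogonalization. Their limiting spectrum is known in advance, so a sketch is free to spend its bits on the singular vectors. For an SVD $A=U\,\mathrm{diag}(\sigma_i)\,V^T$, write $\mathrm{polar}(A)=UV^T$.

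**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let $1\le s\le n^2$. Call a method successful if its output is within $1/2$ of $\mathrm{polar}(A)$ in spectral norm with probability at least $1/2$.*

1. *Every successful $(s,D)$-method has $D\ge c\,(n^2/s)^c$.*
2. *There is a successful method with $s$ bits and at most $\log_2(n^2/s)+C$ rounds.*

*Hence the optimal number of rounds is $\Theta(\log(n^2/s))$ for $1\le s\le cn^2$.*

*Remark.* The proof is in Appendix A.2. The upper bound stores a low-rank correction for the smallest singular values. For the lower bound, we show that a degree-$D$ map has a weak form of stability under random perturbations of relative size about $1/D$, even on exponentially small sets. The polar factor lacks this stability on its small singular directions.

## 5 Inverse Roots, Matrix Sign and General Functions

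Let $\Sigma\subset\mathbb R$ be compact and let $f:\Sigma\to\mathbb R$ be continuous. Define $\mathrm{err}(n,s,D)$ as the infimum of all $\varepsilon$ with the following property: some $(s,D)$-method, on every symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $\Sigma$, returns a matrix within $\varepsilon$ of $f(A)$ in spectral norm with probability at least $1/2$. Ignoring the sketch gives $\mathrm{err}(n,s,D)\le E_D$.

**Theorem 2.** *For all such $f$ and $\Sigma$, and all $\eta\in(0,1)$:*

1. *If $s\le c\,n^2\big(\eta/(10D)\big)^{D+3}$, then $\mathrm{err}(n,s,D)\ge(1-\eta)E_D$.*
2. *If $s\le c\,\eta^2n/D^2$, then $\mathrm{err}(n,s,D)\ge(1-\eta)E_D$.*
3. *If $s\le c\,n^2/D^4$, then $\mathrm{err}(n,s,D)\ge\frac12E_{CD^2}$.*

*In particular, for fixed $D$ and $s=o(n^2)$, we have $\mathrm{err}(n,s,D)\to E_D$ as $n\to\infty$.*

*Remark.* The hard input is $Q\Lambda Q^T$, with $Q$ Haar orthogonal and $\Lambda$ a fixed diagonal matrix with repeated eigenvalues. The bounds therefore hold even if the method knows the whole spectrum. In the range of part 3, an $m$-round method with error $\varepsilon$ can be replaced by a scalar polynomial with no sketch, $2m+C$ rounds and error $2\varepsilon$. The proof is in Appendix A.3.

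**Corollary 3.** *Let $\kappa\ge4$. Suppose a method with $s$ bits and $m$ rounds computes $\mathrm{polar}(A)$ to error $1/4$, with probability at least $1/2$, for each $n\times n$ matrix with singular values in $[1/\kappa,1]$. Then*

$$m\ge\log_2\min\{\kappa,\sqrt{n/s}\}-C\qquad\text{and}\qquad m\ge\tfrac12\log_2\min\{\kappa,\sqrt{n^2/s}\}-C.$$

*The same bounds, with $\sqrt\kappa$ in place of $\kappa$, hold for computing $A^{-1/2}$ to error $\sqrt\kappa/16$ on symmetric matrices with spectrum in $[1/\kappa,1]$.*

The next statement applies, for example, to a Marchenko–Pastur law.

**Corollary 4.** *Fix $D$, a continuous $f$ on a compact interval $I$, a probability measure $\nu$ on $I$, and $\delta>0$. Put $E=E_D(f;\mathrm{supp}\,\nu)$. Call a sequence of spectra $\Lambda_n$ in $I$ admissible if its empirical distributions converge weakly to $\nu$.*

1. *For every admissible sequence, a scalar polynomial of degree $D$ plus a stored correction of rank $o(n)$ attains error at most $E+\delta$ with $o(n^2)$ bits.*
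2. *For every $s_n=o(n^2)$ there is an admissible sequence such that, on $Q\Lambda_nQ^T$ with $Q$ Haar orthogonal, every $(s_n,D)$-method has error above $E-\delta$ with probability $1-o(1)$.*

## 6 Conclusion

Adapting to the spectrum is useful because it replaces a pessimistic set $\Sigma$ by the right one. At fixed degree and in the minimax sense, a subquadratic sketch can do nothing beyond this and the removal of outliers. At larger degrees, a logarithmic number of rounds remains necessary for orthogonalization, already on Gaussian inputs.

Our constants are not optimized, and the results are consistent with the constant-factor speedups seen in practice. We leave open whether $E_{CD^2}$ in Theorem 2(3) can be replaced by $E_{CD}$ when $s\le n^2/\mathrm{poly}(D)$. This would remove the factor $1/2$ in Corollary 3 for such sketches.

## A Proofs

### A.1 Technical lemmas

Let $X\subset\mathbb R^N$ be an orbit of a compact group of linear isometries, with invariant probability measure $\mu$. Let $F_a\subset L^2(\mu)$ consist of the real polynomials of degree at most $a$, restricted to $X$. Write $h(a)=\dim F_a$, and let $Z_a(x,y)$ be the reproducing kernel of $F_a$.

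By invariance, $Z_a(x,x)=h(a)$, and so $|Z_a|\le h(a)$. Hence

$$d\pi_a=\frac{Z_a(x,y)^2}{h(a)}\,d\mu(x)\,d\mu(y)$$

is an invariant probability measure on pairs, with density at most $h(a)$.

**Lemma 1.** *Let $\Omega\subseteq X$ be measurable. Let $T(x,y)=g(x)\sum_jp_j(x)q_j(y)$ be a finite sum, where the $p_j$ are complex polynomials of degree at most $D$, and $g,q_j$ are bounded measurable functions on $\Omega$. If $T(x,x)=1$ on $\Omega$, then for all integers $a\ge1$ and $b\ge0$,*

$$\mu(\Omega)^2\le e^{NbD/a}\int_{\Omega\times\Omega}|T|^{2b}\,d\pi_a.$$

*Proof.* Consider the operator on $L^2(\Omega;\mathbb C)$ with kernel $Z_aT^b$. Its range lies in $g^b$ times the complex span of $F_{a+bD}$, so its rank is at most $h(a+bD)$. Its trace is $h(a)\mu(\Omega)$. Its squared Hilbert–Schmidt norm is $h(a)\int_{\Omega\times\Omega}|T|^{2b}d\pi_a$. Since $|\mathrm{tr}|^2\le\mathrm{rank}\cdot\|\cdot\|_{HS}^2$, it suffices to show that $h(d+1)\le(1+\frac N{d+1})h(d)$ for all $d$.

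This is a classical growth bound, and we recall the argument. Fix a graded monomial order. Call a monomial standard if, on $X$, it is not a combination of smaller monomials. Divisors of standard monomials are standard, and those of degree at most $d$ form a basis of $F_d$. Homogenize them with one extra variable to get a set $S_d$ of $h(d)$ monomials of degree $d$. Dividing a member of $S_{d+1}$ by one of its variables gives a member of $S_d$. Thus

$$(d+1)h(d+1)=\sum_{u\in S_{d+1}}\sum_{i=0}^N\deg_iu\le\sum_{v\in S_d}\sum_{i=0}^N(\deg_iv+1)=(d+N+1)h(d).\qquad\square$$

**Lemma 2.** *Let $R(U_1,\dots,U_K)\in\mathbb C^{k\times k}$ be a polynomial map of degree at most $D$ in the real and imaginary parts of $U_1,\dots,U_K\in\mathrm U(k)$. For $\eta\in(0,1)$, put*

$$\alpha=\Pr\big[\|R-U_1\cdots U_K\|_2\le1-\eta\big].$$

1. *If the $U_i$ are independent Haar matrices and $D<K$, then $\alpha\le\exp\big(-k^2/(12\lceil4K/\eta\rceil^K)\big)$.*
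2. *If $U_1=\dots=U_K$ is a uniformly random diagonal unitary and $D<K$, then $\alpha\le\exp(-\eta^2k/(8K))$.*
3. *If the $U_i$ are independent Haar matrices, $\eta=1/2$ and $K\ge CD^2$, then $\alpha\le3\exp(-ck^2)$.*

We prove the parts as three claims. We use the following inequality (Meckes and Meckes, 2013, Corollary 17). If a real function $F$ of independent Haar matrices in $\mathrm U(k)$ is $L$-Lipschitz for the $\ell_2$-sum of Frobenius metrics, then

$$\Pr[F\ge\mathbb EF+t]\le e^{-kt^2/(12L^2)}.\tag{1}$$

**Claim 1.** *Part 1 holds.*

*Proof.* Let $q=\lceil4K/\eta\rceil$. For each $i$, draw $q$ independent copies of $U_i$, and let $\bar U_i$ be their average. Choosing one copy for each $i$ gives a box of $q^K$ tuples. By Jensen's inequality, applied once for each $i$, all of these tuples satisfy the error bound with probability at least $\alpha^{q^K}$.

The function $(\sum_i\|\bar U_i\|_F^2)^{1/2}$ is $q^{-1/2}$-Lipschitz and has mean at most $\sqrt{Kk/q}$. By (1), it exceeds $2\sqrt{Kk/q}$ with probability at most $e^{-k^2/12}$. If the claim fails, some box therefore satisfies the error bound at every tuple and has $\sum_i\|\bar U_i\|_F^2\le\eta k$.

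Consider matrix-valued functions on this box, with the mean-square Frobenius norm. Let $\mathcal E_i$ average over the $i$-th choice. These are commuting orthogonal projections. Put $\Pi=\prod_i(I-\mathcal E_i)$, so that $I-\Pi\preceq\sum_i\mathcal E_i$.

Every monomial of $R$ omits some $U_i$, so $\Pi R=0$. For $W=U_1\cdots U_K$ we have $\|\mathcal E_iW\|^2=\|\bar U_i\|_F^2$. Therefore

$$(1-\eta)^2k\ge\|W-R\|^2\ge\|\Pi W\|^2\ge k-\sum_i\|\bar U_i\|_F^2\ge(1-\eta)k,$$

a contradiction. $\square$

**Claim 2.** *Part 2 holds.*

*Proof.* Write $U_i=\mathrm{diag}(z)$ with $z\in\mathbb T^k$. Let $\mathcal T_d$ be the span of the characters $z^\gamma$ with $\gamma\in\mathbb Z^k$ and $\|\gamma\|_1\le d$. The diagonal entries $r_j$ of $R$ lie in $\mathcal T_{K-1}$. On the success set $\Omega$ they satisfy $|r_j-z_j^K|\le1-\eta$. Put

$$\rho=4/\eta,\qquad\theta=\frac{\eta}{2\log\rho}\ge\frac{\eta^2}8,\qquad d'=(1-\theta/K)d+k.$$

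We first show that every character in $\mathcal T_d$ is within $\epsilon_d$ of $\mathcal T_{d'}$, uniformly on $\Omega$, where $\epsilon_d\to0$ as $d\to\infty$.

Take $d'<\|\gamma\|_1\le d$. Factor $z^\gamma=z^\beta w_1\cdots w_b$, where each $w_l$ is some $z_j^{\pm K}$, and $\|\beta\|_1=\|\gamma\|_1-bK<kK$. Let $v_l$ be the corresponding $r_j$ or $\overline{r_j}$, and expand

$$z^\beta\prod_{l=1}^b\big(v_l+t(w_l-v_l)\big)=\sum_{i=0}^bG_i(z)\,t^i.$$

Then $\sum_iG_i=z^\gamma$, and $G_i\in\mathcal T_{\|\gamma\|_1-(b-i)}$. For $z\in\Omega$ and $|t|=\rho$, each factor has modulus at most $1+(1+\rho)(1-\eta)\le\rho(1-\eta/2)$. Cauchy's estimate gives $|G_i|\le\rho^{b-i}(1-\eta/2)^b$ on $\Omega$.

The terms with $b-i<\theta b$ thus sum to at most $(b+1)\big(e^{\eta/2}(1-\eta/2)\big)^b$. This tends to zero uniformly in $\gamma$, because $b\ge d'/K-k$. The remaining terms lie in $\mathcal T_{d'}$, as required.

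Now let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^k)$ onto $1_\Omega\mathcal T_{d'}$. For every character in $\mathcal T_d$,

$$\alpha=\|1_\Omega z^\gamma\|^2\le\|\Pi z^\gamma\|^2+\epsilon_d^2.$$

The characters are orthonormal, so $\sum_\gamma\|\Pi z^\gamma\|^2\le\mathrm{rank}\,\Pi$. Averaging gives $\alpha\le\dim\mathcal T_{d'}/\dim\mathcal T_d+\epsilon_d^2$. Letting $d\to\infty$ yields $\alpha\le(1-\theta/K)^k$. $\square$

**Claim 3.** *Part 3 holds.*

*Proof.* We may assume $k\ge2$. Take $X=\mathrm{SU}(k)\subset\mathbb R^{2k^2}$. Draw independent Haar matrices $\Gamma_1,\dots,\Gamma_K\in\mathrm U(k)$, and put

$$W(x)=\Gamma_1x\,\Gamma_2x\cdots\Gamma_Kx,\qquad \tilde R(x)=R(\Gamma_1x,\dots,\Gamma_Kx).$$

Let $\Omega=\{x:\|\tilde R(x)-W(x)\|_2\le1/2\}$. For each $x$ the matrices $\Gamma_ix$ are independent and Haar, so $\mathbb E_\Gamma\,\mu(\Omega)=\alpha$. We apply Lemma 1 to

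$$T(x,y)=\frac{\mathrm{tr}(\tilde R(x)\tilde R(y)^*)}{\|\tilde R(x)\|_F\|\tilde R(y)\|_F},$$

which satisfies $|T|\le1$. On $\Omega$, the complex lines through $\tilde R(x)$ and $W(x)$ make an angle of at most $30^\circ$. The angle between lines is a metric, and $\arccos(1/4)>75^\circ$. Hence, for $x,y\in\Omega$,

$$|\mathrm{tr}(W(y)W(x)^*)|\le k/4\quad\Longrightarrow\quad|T(x,y)|\le\cos15^\circ.\tag{2}$$

*Step 1: separated points have nearly orthogonal products.* Fix $x,y$. Put $V=x^{-1}y$ and $\tau=1-|\mathrm{tr}V|/k$, and suppose $\tau\ge3/K$. The matrices $Q_i=\Gamma_1x\cdots\Gamma_ix$ are independent and Haar, and

$$W(y)W(x)^*=\prod_{i=1}^KQ_iVQ_i^*.$$

Only the modulus of the trace matters, so we may multiply $V$ by a unit scalar to make $\mathrm{tr}V\ge0$. Then $\mathbb E\,Q_iVQ_i^*=(1-\tau)I$ and $\|V-I\|_F^2=2\tau k$.

Let $\ell=\lceil3/\tau\rceil\le K$, and condition on the $Q_i$ with $i>\ell$. The conditional mean of the trace has modulus at most $e^{-3}k<k/20$. Replacing $Q_i$ by $Q_i'$ changes the trace by at most $2\|V-I\|_F\|Q_i-Q_i'\|_F$. So its squared Lipschitz constant is at most $8\ell\tau k\le32k$. Applying (1) to the real and imaginary parts and their negatives, with $t^2=k^2/50$, gives

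$$\Pr_\Gamma\big[|\mathrm{tr}(W(y)W(x)^*)|>k/4\big]\le4e^{-k^2/19200}.\tag{3}$$

*Step 2: few pairs are not separated.* The law of $\tau$ is the same for Haar $V$ in $\mathrm{SU}(k)$ and in $\mathrm U(k)$. In the latter case the eigenvalues have density $\frac1{k!}\prod_{i<j}|z_i-z_j|^2$ with respect to the uniform measure on $\mathbb T^k$.

If $\tau<\tau_0$, then $\sum_{i<j}|z_i-z_j|^2=k^2-|\mathrm{tr}V|^2\le2k^2\tau_0$. By the AM–GM inequality, the product is at most $(8\tau_0)^{k(k-1)/2}$. Also, every $z_i$ is within $k\sqrt{2\tau_0}$ of $z_1$, an event of uniform measure at most $(k\sqrt{\tau_0})^{k-1}$. Since $k^{k-1}/k!\le e^{k-1}$,

$$(\mu\otimes\mu)\{\tau<\tau_0\}\le(3\sqrt{\tau_0})^{k^2-1}.\tag{4}$$

*Step 3: the dimension $h(a)$.* Let $a\ge k^2$. Every function in $F_a$ is a combination of matrix coefficients of irreducible representations of $\mathrm U(k)$ whose highest weight satisfies $\|\lambda\|_1\le a$. Their restrictions to $\mathrm{SU}(k)$ depend only on the differences $\lambda_i-\lambda_{i+1}$. So there are at most $(a+1)^{k-1}\le e^{k(k-1)}(2a/k^2)^{k-1}$ restrictions.

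The average of $\lambda_i-\lambda_j$ over $i<j$ is at most $2a/k$. Also $\prod_{i<j}\frac k{j-i}=\prod_{j=1}^{k-1}k^j/j!\le e^{k(k-1)}$. Weyl's dimension formula and AM–GM give

$$\dim\lambda=\prod_{i<j}\Big(1+\frac{\lambda_i-\lambda_j}{j-i}\Big)\le\prod_{i<j}\frac k{j-i}\Big(1+\frac{\lambda_i-\lambda_j}k\Big)\le e^{k(k-1)}\Big(\frac{3a}{k^2}\Big)^{k(k-1)/2}.$$

Summing the squared dimensions yields

$$h(a)\le(61a/k^2)^{k^2-1}.\tag{5}$$

*Step 4: conclusion.* Take $b=k^2$ and $a=10^5k^2D$. The density of $\pi_a$ is at most $h(a)$. By (4) and (5), $\pi_a\{\tau<3/K\}\le e^{1-k^2}$ once $K\ge CD^2$. The measure $\pi_a$ does not depend on the $\Gamma_i$. Lemma 1, (2) and (3) now give

$$\alpha^2\le\mathbb E_\Gamma\,\mu(\Omega)^2\le e^{2k^2/10^5}\Big((\cos15^\circ)^{2k^2}+4e^{-k^2/19200}+e^{1-k^2}\Big)\le8e^{-k^2/40000}.\qquad\square$$

### A.2 Proof of Theorem 1

**Upper bound.** We use two facts. First, for each $j$, the $j$-th smallest singular value of $A$ is at least $cj/n$ with probability at least $0.9$ (Szarek, 1991). Second, $n\times n$ matrices of rank at most $r$ and norm at most 1 have a spectral-norm $\delta$-net of size $(C/\delta)^{2rn}$. To see this, factor them into two contractions and apply the volume bound to each.

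Take $r=\min\{n-1,\lfloor s/(Cn)\rfloor\}$ and $t=c(r+1)/n$. Let $\psi(x)=\max\{-1,\min\{1,x/t\}\}$. By Jackson's theorem, some odd polynomial $p$ of degree $O(1/t)=O(n^2/s)$ is within $1/4$ of $\psi$ on $[-5,5]$. Apply $p$ and $\psi$ to the singular values of $A$.

With probability more than $1/2$, we have $\|A\|_2\le5$, and $\mathrm{polar}(A)-\psi(A)$ has rank at most $r$ and norm at most 1. The sketch names a net point within $1/4$ of this difference, and the method adds it to $p(A)$. All the alternating words $AA^TA\cdots$ needed for $p(A)$ are formed in $\lceil\log_2\deg p\rceil$ rounds.

**Lower bound.** We may assume $n$ is large. Condition on the seed and on $\|A\|_F$, and rescale. It then suffices to treat inputs that are uniform on the sphere $X=\{x:\|x\|_F=\sqrt n\}$ in dimension $N=n^2$. Put

$$\delta=\frac1{30D},\qquad w=\delta^{250}.$$

If $w<n^{-1/10}$, then $D\ge cn^c$ and we are done. So assume $w\ge n^{-1/10}$.

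Call $x\in X$ *regular* if it is invertible and its singular values satisfy

$$tn/2\le\#\{i:\sigma_i\le t\}\le tn\qquad\text{for all }t\in[n^{-1/10},1].$$

The empirical singular value distribution of $A$ is within $O(n^{-1/8})$ of the quarter-circle law in Kolmogorov distance, in probability (Bai et al., 2003). That law has density between $0.55$ and $0.64$ on $[0,1]$, and $\|A\|_F/\sqrt n\to1$ in probability. Hence regular points have measure $1-o(1)$.

Our test matrix is $H(y)=y(y^Ty+w^2I)^{-1}$. For regular $y$,

$$\langle\mathrm{polar}(y),H(y)\rangle=\|H(y)\|_*\ge\sum_{\sigma_i>w}\frac1{2\sigma_i}\ge\frac n2\int_w^1\frac{t/2-w}{t^2}\,dt\ge n\Big(\frac14\log\frac1w-\frac12\Big).\tag{6}$$

Write $\check y=\left[\begin{smallmatrix}0&y\\y^T&0\end{smallmatrix}\right]$. The off-diagonal blocks of $(iw-\check y)^{-1}$ are $-H(y)$ and its transpose. By the resolvent identity, $H$ is $w^{-2}$-Lipschitz in Frobenius norm. The next claim shows that averaging over noise removes most of its nuclear norm.

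**Claim 4.** *Let $x$ be regular, let $\theta\in[\delta,1]$, and let $B=\pm\sqrt{1-\theta^2}\,x$. If $G$ has independent $\mathcal N(0,1/n)$ entries, then*

$$\|\mathbb EH(B+\theta G)\|_*\le n\big(4+4\log(1/\delta)\big).$$

*Proof.* We use the standard integration-by-parts argument for Gaussian resolvents, as in Haagerup and Thorbjørnsen (2005). Put

$$Y=B+\theta G,\qquad\mathcal R=(iw-\check Y)^{-1},\qquad u=\tfrac1n\mathrm{tr}(Y^TY+w^2I)^{-1}.$$

Both diagonal blocks of $\mathcal R$ have trace $-iwnu$. Gaussian integration by parts gives

$$\mathbb E[\theta\check G\mathcal R]=\mathbb E[(-iw\theta^2u\,I+M)\mathcal R],\qquad M=\frac{\theta^2}n\begin{bmatrix}0&\mathcal R_{21}^T\\ \mathcal R_{12}^T&0\end{bmatrix}.$$

Here $\|\mathcal R\|_2\le1/w$ and $\|M\|_2\le1/(nw)$. The function $u$ is $1/(\sqrt n\,w^3)$-Lipschitz in $Y$, so the Poincaré inequality gives $\mathbb E|u-\mathbb Eu|\le1/(nw^3)$.

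Set $\omega=w(1+\theta^2\mathbb Eu)\ge w$. From $(iw-\check B)\mathcal R=I+\theta\check G\mathcal R$ we obtain $\|(i\omega-\check B)\mathbb E\mathcal R-I\|_2\le2/(nw^3)$. Therefore

$$\|\mathbb E\mathcal R-(i\omega-\check B)^{-1}\|_2\le\frac2{nw^4}\le w.\tag{7}$$

Let $q_i=(\sigma_i(B)^2+\omega^2)^{-1/2}$. Taking the trace of a diagonal block in (7) gives

$$\theta^2\omega\cdot\tfrac1n\sum_iq_i^2\le\theta^2w\,\mathbb Eu+w=\omega,$$

so $\sum_iq_i^2\le n/\theta^2$. The off-diagonal block of (7) gives $\|\mathbb EH(Y)\|_*\le n+\sum_iq_i$.

If $\theta\ge1/2$, then $\sum_iq_i\le2n$ by Cauchy–Schwarz. Otherwise $q_i\le2/\sigma_i(x)$. At most $\delta^2n$ indices have $\sigma_i(x)\le\delta^2$, and they contribute at most $n$ by Cauchy–Schwarz. The others contribute at most

$$2n\int_{\delta^2}^\infty\frac{\min\{t,1\}}{t^2}\,dt=2n\big(1+2\log(1/\delta)\big).$$

Adding these bounds proves the claim. $\square$

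Fix a polynomial map $P$ of degree at most $D$. Let $\Omega$ be the set of regular $x$ with $\|P(x)-\mathrm{polar}(x)\|_2\le1/2$. On $\Omega\times\Omega$ define

$$T(x,y)=\frac{\langle P(x),H(y)\rangle}{\langle P(y),H(y)\rangle}.$$

The numerator has modulus at most $\frac32\|H(y)\|_*$, and the denominator is at least $\frac12\|H(y)\|_*$. Thus $|T|\le3$. By (6), the denominator is also at least $31n\log(1/\delta)$.

Take $a=ND$, draw $(x,y)\sim\pi_a$, and let $\theta$ be the sine of the angle between $x$ and $y$.

*Small angles are rare.* On the sphere, $h(a)\le2\binom{a+N-1}{N-1}\le2(3eD)^{N-1}$. Also $(\mu\otimes\mu)\{\theta<\delta\}\le\delta^{N-1}$, because the projection of $\mu$ onto an equatorial ball has radially increasing density. Hence $\pi_a\{\theta<\delta\}\le2e^{-(N-1)}$.

*At other angles $T$ is usually small.* Condition on $x\in\Omega$ and on an angle with $\theta\ge\delta$. By invariance, $y=B+\theta z$, where $B$ is as in Claim 4 and $z$ is uniform on $X\cap x^\perp$. The function $\Phi(z)=\langle P(x),H(B+\theta z)\rangle$ is $\frac32\sqrt n\,w^{-2}$-Lipschitz.

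Generate $z$ by projecting $G$ onto $x^\perp$ and normalizing. Then $\mathbb E\|z-G\|_F\le4/\sqrt n$, and Claim 4 gives

$$|\mathbb E\Phi|\le\tfrac32n\big(4+4\log(1/\delta)\big)+6w^{-2}\le n\big(7+6\log(1/\delta)\big).$$

By Lévy's concentration inequality on the sphere, $|\Phi-\mathbb E\Phi|\le n$ except with probability $2e^{-cNw^4}$. Outside this event $|\Phi|\le14n\log(1/\delta)$, so $|T(x,y)|\le1/2$ whenever $y\in\Omega$.

Lemma 1 now gives, for every integer $b\ge0$,

$$\mu(\Omega)^2\le e^b\big(4^{-b}+4\cdot9^be^{-cNw^4}\big).$$

Taking $b=\lfloor c'Nw^4\rfloor$ for a small absolute constant $c'$ yields $\mu(\Omega)\le Ce^{-cn^2w^4}$.

An $(s,D)$-method therefore succeeds with probability at most $o(1)+C2^se^{-cn^2w^4}$. Since $s\ge1$, success forces $s\ge cn^2w^4=cn^2(30D)^{-1000}$. $\square$

### A.3 Proof of Theorem 2

**Lemma 3.** *Suppose $E:=E_{K-1}(f;\Sigma)>0$. There are points $x_0<\dots<x_K$ in $\Sigma$ with the following property. Let $\Lambda$ be an $n\times n$ diagonal matrix with entries in $\Sigma$ that contains each $x_j$ at least $2k$ times. Let $A=Q\Lambda Q^T$ with $Q$ Haar orthogonal. Then, for every polynomial map $P$ of degree at most $D$, the probability*

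$$\Pr\big[\|P(A)-f(A)\|_2\le(1-\eta)E\big]$$

*obeys each bound of Lemma 2 whose conditions on $D,K,\eta$ are met.*

*Proof.* By the alternation theorem, there are points $x_j\in\Sigma$ and a polynomial $p^*$ of degree less than $K$ with $f(x_j)-p^*(x_j)=\pm(-1)^jE$, for one common sign. The divided-difference weights $\zeta_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ alternate in sign and annihilate all polynomials of degree less than $K$.

Put on these points the probability measure proportional to $|\zeta_j|$. Let $\varphi_0=1,\dots,\varphi_K$ be its orthonormal polynomials. The function $x_j\mapsto(-1)^j$ has norm one and is orthogonal to all lower degrees, so it equals $\pm\varphi_K$.

Let $J$ be the matrix of multiplication by $x$ in this basis. It is symmetric and tridiagonal, has eigenvalues $x_0,\dots,x_K$, and satisfies $f(J)_{0K}=\langle f,\varphi_K\rangle=\pm E$.

For $U=(U_1,\dots,U_K)$, put $\Delta=\mathrm{diag}(I,U_1,U_1U_2,\dots,U_1\cdots U_K)$ and $J(U)=\Delta^*(J\otimes I_k)\Delta$. The nonzero blocks of $J(U)$ are $J_{ii}I$, $J_{i-1,i}U_i$ and their adjoints. So $J(U)$ is affine in the real and imaginary parts of $U$. The $(0,K)$ block of $f(J(U))$ is $\pm E\,U_1\cdots U_K$.

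Replace $J(U)$ by the real symmetric matrix

$$\begin{bmatrix}\mathrm{Re}\,J(U)&-\mathrm{Im}\,J(U)\\ \mathrm{Im}\,J(U)&\mathrm{Re}\,J(U)\end{bmatrix},$$

and append the unused eigenvalues of $\Lambda$ as a diagonal block. Call the result $A_0(U)$. It has the same spectrum as $\Lambda$.

Let $\Psi$ be the map that drops the appended block, compresses by the isometry $\frac1{\sqrt2}\left[\begin{smallmatrix}I\\-iI\end{smallmatrix}\right]$, and takes the $(0,K)$ block. It is linear, does not increase the spectral norm, and satisfies $\Psi(f(A_0(U)))=\pm E\,U_1\cdots U_K$.

For any law of $U$ independent of $Q$, the matrix $QA_0(U)Q^T$ has the law of $A$. Fix $Q$ and set

$$R(U)=\pm E^{-1}\,\Psi\big(Q^TP(QA_0(U)Q^T)Q\big).$$

This map has degree at most $D$. Whenever $P$ has error at most $(1-\eta)E$, we have $\|R(U)-U_1\cdots U_K\|_2\le1-\eta$. Apply Lemma 2 and average over $Q$. $\square$

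To prove Theorem 2, take $K=D+1$ in parts 1 and 2, and $K=CD^2$ with an integer $C$ in part 3. If $E_{K-1}=0$, there is nothing to prove. Put $k=\lfloor n/(2K+2)\rfloor$. Since $s\ge1$ and $c$ is small, each hypothesis forces $k\ge1$, and then $k\ge n/(4K+4)$.

By Lemma 3 and the union bound over sketch values, the method attains error $(1-\eta)E_{K-1}$ with probability at most

$$2^s\exp\Big(-\frac{n^2}{192\,(10D/\eta)^{D+3}}\Big),\qquad2^s\exp\Big(-\frac{\eta^2n}{192D^2}\Big),\qquad3\cdot2^s\exp\Big(-\frac{c'n^2}{D^4}\Big)$$

in the three cases. In the last case $\eta=1/2$ and $c'>0$ is absolute. Each quantity is less than $1/2$ under the corresponding hypothesis. Since $E_{K-1}\ge E_K$, the theorem follows. $\square$

### A.4 Proofs of the corollaries

**Corollary 3.** Put $D=2^m$. On invertible symmetric matrices the polar factor is the matrix sign, so take $f=\mathrm{sign}$ and $\Sigma=\{x:1/\kappa\le|x|\le1\}$. Theorem 2(2), with $\eta=1/2$, shows that either $D\ge c\sqrt{n/s}$ or $E_D\le1/2$. Theorem 2(3) shows that either $D^2\ge c\sqrt{n^2/s}$ or $E_{CD^2}\le1/2$.

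It remains to recall why $E_d\le1/2$ implies $d>\kappa/10$. Let $p$ attain this error, and let $M=\max_{[-1,1]}|p|$. Bernstein's inequality gives $|p'|\le2dM$ on $[-1/\kappa,1/\kappa]$, so $M\le3/2+2dM/\kappa$. If $d\le\kappa/10$, then $M<2$, and $1\le p(1/\kappa)-p(-1/\kappa)\le4dM/\kappa<1$, a contradiction.

For $x^{-1/2}$, the same argument produces a polynomial $p$, of degree $d=D$ or $d=CD^2$, with error at most $\sqrt\kappa/8$ on $[1/\kappa,1]$. Then $p(1/\kappa)-p(4/\kappa)\ge\sqrt\kappa/4$, while Markov's inequality gives $|p'|\le3d^2\sqrt\kappa$. Hence $d\ge\sqrt\kappa/6$. $\square$

**Corollary 4.** For part 1, let $p^*$ be the best polynomial of degree $D$ on $\mathrm{supp}\,\nu$. The closed set $\{x\in I:|f(x)-p^*(x)|\ge E+\delta/2\}$ has $\nu$-measure zero, so it contains $o(n)$ eigenvalues. The part of $f(A)-p^*(A)$ on their eigenspaces has rank $o(n)$ and bounded norm. By the net bound in Appendix A.2, $o(n^2)$ bits describe it to within $\delta/2$.

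For part 2 we may assume $E>0$. Choose $k_n=o(n)$ with $k_n^2/s_n\to\infty$. Apply Lemma 3 with $\Sigma=\mathrm{supp}\,\nu$ and $K=D+1$. Let $\Lambda_n$ contain each $x_j$ with multiplicity $2k_n$, and fill its remaining entries with equally spaced quantiles of $\nu$. This sequence is admissible. Fix $\eta\in(0,1)$ with $\eta E\le\delta$. By Lemma 3 and Lemma 2(1), the error is at most $(1-\eta)E$ with probability at most

$$2^{s_n}\exp\big(-k_n^2/(12\lceil4K/\eta\rceil^K)\big),$$

which tends to zero. $\square$
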